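# A SHARP THRESHOLD AND AN EXPONENTIAL STALLING TIME FOR STOCHASTIC PHASE RETRIEVAL WITH SMALL SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Stochastic Smoothing Phase Retrieval (SSPR) algorithm uses one equation per iteration and a constant step $\eta/n$. It decreases its smoothing parameter $\mu$ whenever the full gradient has norm below $\gamma\mu$. This paper determines its running time for a real unit signal and $m$ noiseless Gaussian measurements, assuming that $m/n$ is a large constant, the initial parameter $\mu_0$ is a small constant, and the initial error is small but at least $\mu_0$. The ratio $\beta=\gamma^2/\mu_0$ has the sharp threshold
$$\beta_c=\frac{4\eta}{2-\eta}\sqrt{\frac2\pi}\Big(\frac\pi2-\frac43\Big).$$
Above it, SSPR converges linearly. Below it, SSPR stalls for $\exp\{n\mu_0(I(\beta)+o(1))\}$ iterations, where $I>0$ is explicit and the lower and upper bounds match. Within a class of smoothing functions of the same maximal curvature, the threshold can be lowered by the factor $15\pi-40\approx7.1$ and no more. Excluding the smallest measurements from the sampling can make it arbitrarily small.

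***Index Terms*—** Phase retrieval, Smoothing function, Stochastic gradient, Lower bound, Large deviations.

## 1. INTRODUCTION

Phase retrieval asks for a signal whose linear measurements are known only in magnitude, as happens in optics and crystallography [2]. For large systems, methods that process one equation at a time are attractive. Examples are incremental reshaped Wirtinger flow [3], stochastic truncated amplitude flow [4] and the randomized Kaczmarz method [5, 6]. Their cost function is not smooth.

Pinilla, Bacca, Tourneret and Arguello [1] (see also [7]) replaced $|u|$ by $\sqrt{u^2+\mu^2}$ and decreased $\mu$ with a gradient test of the kind used in deterministic smoothing methods [8]. They state that the resulting SSPR algorithm converges linearly without truncation. They also ask how the distribution of the sampled index affects convergence.

However, for $\mu>0$ the signal does not solve the smoothed equations. Later methods avoid this by smoothing the measurements too [9, 10]. On inconsistent equations, a constant step leaves a mean square error floor [11]. Such a floor does not determine the running time of SSPR, because a single favorable iterate passes the test. The high-dimensional descriptions of stochastic gradient methods in [12, 13] cover a bounded number of passes over the data. The exponential hitting times in [14] concern fixed dimension and vanishing step. To our knowledge, neither a running time lower bound for SSPR nor such an exponent for a fixed data set of size proportional to the dimension was known.

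This paper obtains both for real Gaussian data, large fixed $m/n$, small fixed $\mu_0$ and a start near the signal. Below an explicit threshold, SSPR must wait for a rare stretch of iterations in which the smallest measurements are sampled unusually seldom. The main difficulty is that every row is reused exponentially many times, so the iterate may depend on the data in an arbitrary way. Lemma C.1 shows that the noise injected by the smallest measurements persists from every starting point.

## 2. PROBLEM STATEMENT

We write $\|\cdot\|$ for the Euclidean and operator norms, and $d_r(\mathbf z,\mathbf x)=\min_\pm\|\mathbf z\pm\mathbf x\|$. The signal $\mathbf x\in\mathbb R^n$ has unit norm. For other norms, $\mu$ should be read as $\mu/\|\mathbf x\|$. The data are
$$q_k=|\mathbf a_k^T\mathbf x|,\qquad k=1,\dots,m=\lceil\delta n\rceil,$$
where the $\mathbf a_k\sim\mathcal N(0,\mathbf I_n)$ are independent and form the rows of $\mathbf A$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed.

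The only non-smooth term in $(|u|-q)^2=u^2-2q|u|+q^2$ is $|u|$. Replacing it by $\mu\varphi(u/\mu)$ gives
$$g_1(\mathbf z,\mu)=\frac1m\sum_k\Big[(\mathbf a_k^T\mathbf z)^2-2q_k\,\mu\varphi(\mathbf a_k^T\mathbf z/\mu)+q_k^2\Big].$$
With $\psi=\varphi'$, the gradient is
$$\partial g_1(\mathbf z,\mu)=\frac2m\sum_kF_k\mathbf a_k,\qquad F_k=\mathbf a_k^T\mathbf z-q_k\,\psi(\mathbf a_k^T\mathbf z/\mu).\tag{1}$$
For $\varphi(y)=\sqrt{1+y^2}$, this is the cost of [1] up to an additive constant.

The parameter $\mu$ must decrease for recovery to be exact. For this $\varphi$, fixed $\mu>0$ and $n\ge2$, a step from a true solution moves it by a nonzero multiple of $\mathbf a_k$, which is almost surely not parallel to $\mathbf x$. By compactness, $d_r(\mathbf z_t,\mathbf x)+d_r(\mathbf z_{t+1},\mathbf x)$ is bounded below by a positive number depending on the data. The same argument applies to complex data. Hence the contraction to zero at fixed $\mu$ stated in [1, Theorem 3.2] cannot hold, and the problem is to determine how fast $\mu$ decreases.

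## 3. RUNNING TIME OF THE SSPR ALGORITHM

We allow a general smoothing function and a general sampling rule.

**Definition 3.1.** *Smoothing profile:* an even convex $C^1$ function $\varphi$ whose derivative $\psi$ is 1-Lipschitz, tends to $1$ at $+\infty$, and satisfies $\psi'(y)\le C|y|^{-3}$ almost everywhere. Its *residual* is $\rho(y)=y(1-\psi(y))$, $y\ge0$.

**Definition 3.2.** *Sampling profile:* a bounded, piecewise continuous function $w:[0,\infty)\to[0,\infty)$ that equals $1$ outside a bounded interval.

---
**Algorithm 1** SSPR with profiles $\varphi$ and $w$

1. **Input:** data, $\mathbf z_0$, step $\alpha=\eta/n$ with $\eta\in(0,2)$, and $\mu_0,\gamma>0$, $\gamma_1\in(0,1)$.
2. **for** $t=0,1,\dots$ **do**
3. Draw $k_t=k$ with probability proportional to $w(q_k/\mu_t)$.
4. Set $\mathbf z_{t+1}=\mathbf z_t-\alpha F_{k_t}\mathbf a_{k_t}$, with $F_{k_t}$ evaluated at $(\mathbf z_t,\mu_t)$.
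5. If $\|\partial g_1(\mathbf z_{t+1},\mu_t)\|<\gamma\mu_t$ (the test *passes*), set $\mu_{t+1}=\gamma_1\mu_t$. Otherwise set $\mu_{t+1}=\mu_t$.

---

The iteration of [1] is the case $\varphi(y)=\sqrt{1+y^2}$, $w\equiv1$.

### 3.1. Initialization

The point $\mathbf z_0$ may be any function of the data that lies near $\mathbf x$ (or, by symmetry, near $-\mathbf x$). The lower bound also assumes $\|\mathbf z_0-\mathbf x\|\ge\mu_0$, which excludes a start so accurate that the test passes at once. Spectral estimators with suitable bounded preprocessing meet both conditions for large $\delta$ and sufficiently small $\mu_0$. Their limiting error is positive at fixed $\delta$ and vanishes as $\delta\to\infty$ [15].

### 3.2. Convergence and Stalling Conditions

Let $\kappa=\eta(2-\eta)$ and $\nu(dy)=\sqrt{2/\pi}\,w(y)\,dy$ on $[0,\infty)$. Define
$$\beta_c=\frac{4\eta}{2-\eta}\int\rho^2\,d\nu,\tag{2}$$
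$$\Lambda(\lambda)=\int_0^\infty\!\!\int\Big(1-e^{-\lambda e^{-\kappa\tau}\rho(y)^2}\Big)\nu(dy)\,d\tau,\qquad I(\beta)=\sup_{\lambda\ge0}\Big\{\Lambda(\lambda)-\frac{\lambda\beta}{4\eta^2}\Big\}.\tag{3}$$
The function $\Lambda$ is concave, with $\Lambda'(0)=\beta_c/(4\eta^2)$ and $\Lambda'(\infty)=0$. Thus $I$ is finite and nonincreasing on $(0,\infty)$, and $I(\beta)>0$ exactly when $\beta<\beta_c$.

In both theorems, $\eta,\gamma_1,\varphi,w$ are fixed. The phrase "with confidence $1-\varepsilon$" means that, w.h.p. over the data, the conclusion has probability at least $1-\varepsilon$ over the indices for every permitted $\mathbf z_0$.

**Theorem 3.1.** *(Linear convergence): Let $\beta>\beta_c$ and $\varepsilon>0$. There are $\delta_0,r_0,\mu_*,c>0$ such that the following holds for fixed $\delta\ge\delta_0$, $\mu_0\le\mu_*$ and $\gamma^2\ge\beta\mu_0$. If $\|\mathbf z_0-\mathbf x\|\le r_0$, then with confidence $1-\varepsilon$,*
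$$d_r(\mathbf z_t,\mathbf x)\le e^{-ct/n}\quad\text{for all }t\ge0.$$

*Proof.* See Appendix A. □

**Theorem 3.2.** *(Stalling time): Let $0<\beta<\beta_c$ and $\varepsilon>0$. There are $\delta_0,r_0,\mu_*,c>0$ such that the following hold with confidence $1-\varepsilon$, for fixed $\delta\ge\delta_0$ and $\mu_0\le\mu_*$.*

*(a) If $\gamma^2\le\beta\mu_0$ and $\mu_0\le\|\mathbf z_0-\mathbf x\|\le r_0$, then*
$$\mu_t=\mu_0\quad\text{and}\quad d_r(\mathbf z_t,\mathbf x)\ge\tfrac12\sqrt{\beta\mu_0^3}\qquad\text{for all }t\le e^{n\mu_0(I(\beta)-\varepsilon)}.$$

*(b) If $\gamma^2=\beta\mu_0$ and $\|\mathbf z_0-\mathbf x\|\le r_0$, then*
$$d_r(\mathbf z_t,\mathbf x)\le e^{-ct/n}\qquad\text{for all }t\ge e^{n\mu_0(I(\beta)+\varepsilon)}.$$

*Proof.* Part (b) is proved in Appendix B and part (a) in Appendix C. □

The required ratio $\delta_0$ does not depend on $\mu_0$.

The formulas have a simple informal reading. The squared error decays at rate $\kappa/n$ per iteration. A measurement with $q_k=\mu y$ adds $\eta^2\mu^2\rho(y)^2/n$ to it, and such measurements are drawn with probability about $\mu\,\nu(dy)$. The test asks for a squared error below $\gamma^2\mu^2/4$. Equation (2) compares this level with the mean of the resulting shot noise, and (3) is the rate function of its lower tail.

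## 4. EXPLICIT VALUES AND POSSIBLE IMPROVEMENTS

### 4.1. Case 1: The Published Algorithm

Here $\rho(y)=y-y^2/\sqrt{1+y^2}$. An antiderivative of $\rho^2$ is
$$\tfrac23y^3-y+\arctan y-\tfrac23(y^2-2)\sqrt{1+y^2}.$$
Therefore $\int_0^\infty\rho^2\,dy=\pi/2-4/3$, which gives the threshold in the abstract.

Moreover, $\rho(y)\le1/(2y)$, with asymptotic equality as $y\to\infty$. Dominated convergence gives $\Lambda(\lambda)\sim\sqrt{2\lambda}/\kappa$ as $\lambda\to\infty$, and hence
$$I(\beta)\sim\frac{2}{(2-\eta)^2\beta}\qquad(\beta\to0).$$

The choices $\eta=1.6$ and $\gamma=0.01$ of [1] give $\beta_c\approx3.03$, or a critical value $\mu_0\approx3.3\times10^{-5}\|\mathbf x\|$. The real experiments of [1] with $m=8n$ use $\mu_0\approx0.24\|\mathbf x\|$ and report fast convergence. Our theorems are asymptotic and assume small $\mu_0$, so they do not cover those runs.

### 4.2. Case 2: Other Smoothing Functions

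Take $w\equiv1$. Every smoothing profile satisfies $\psi(y)\le\min(y,1)$ for $y\ge0$, so
$$\int_0^\infty\rho^2\,dy\ge\int_0^1y^2(1-y)^2\,dy=\frac1{30}.$$
Equality holds for the Huber profile, $\psi(y)=\min(y,1)$. Thus every profile in Definition 3.1 has a stalling phase. The best one lowers $\beta_c$ by exactly the factor $30(\pi/2-4/3)=15\pi-40$.

### 4.3. Case 3: Other Sampling Distributions

Keep the smoothing function of [1]. By (2), among sampling profiles with $\int|1-w|\le K$, the threshold is smallest when $w$ vanishes on the set of length $K$ where $\rho$ is largest and equals $1$ elsewhere. The optimal modification is therefore a truncation.

The simpler rule $w=\mathbf 1_{[K,\infty)}$ never draws a measurement with $q_k<K\mu_t$. It gives
$$\beta_c\le\frac{\eta}{2-\eta}\sqrt{\frac2\pi}\,\frac1K .$$
In the regime of Theorem 3.1, a large $K$ thus restores linear convergence for any prescribed $\beta>0$.

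## 5. CONCLUSION

For real Gaussian systems with large oversampling, small smoothing and a local start, the gradient test of SSPR has a sharp threshold between linear convergence and an exponential stall, whose exponent is given by (3). Changing the smoothing profile moves the threshold by a bounded factor, whereas truncating the sampling distribution moves it arbitrarily far. Complex signals, small ratios $m/n$ and smoothing comparable with $\|\mathbf x\|$ remain open.

## A. LOCAL ESTIMATES AND PROOF OF THEOREM 3.1

Constants $c,C$ depend only on $\eta,\gamma_1,\varphi,w,\beta$, unless stated otherwise. Put $\mathbf h=\mathbf z-\mathbf x$, $G_k=\mathbf a_k^T\mathbf x$ and $u_k=\mathbf a_k^T\mathbf h$. Then $F_k=u_k+e_k+d_k$, where
$$e_k=\operatorname{sgn}(G_k)\,\mu\rho(q_k/\mu),\qquad d_k=q_k\big[\psi(G_k/\mu)-\psi((G_k+u_k)/\mu)\big].$$
Definition 3.1 gives
$$|e_k|\le C\mu\min(1,\mu/q_k),\qquad |e_k+d_k|\le2q_k,\qquad|d_k|\le C|u_k|,\tag{4}$$
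$$|d_k|\le C|u_k|\min(1,\mu^2/q_k^2)\quad\text{if }|u_k|\le q_k/2.\tag{5}$$
For the last bound in (4), use (5) or $|d_k|\le2q_k$ according to the size of $u_k$.

We use three standard facts.

*Gaussian matrices.* The singular values of an $\ell\times n$ standard Gaussian matrix are at most $\sqrt\ell+\sqrt n+t$, and for $\ell\ge n$ at least $\sqrt\ell-\sqrt n-t$, except with probability $2e^{-t^2/2}$ [16]. A union bound and the law of large numbers then give the following. For each $\chi>0$ there is $\theta_\chi>0$ such that, for large $\delta$, w.h.p.
$$\Big\|\tfrac1m\mathbf A^T\mathbf A-\mathbf I\Big\|\le\chi,\quad\max_k\Big|\tfrac{\|\mathbf a_k\|^2}n-1\Big|\le\chi,\quad\max_{|R|\le\theta_\chi m}\|\mathbf A_R\|\le\chi\sqrt m,\quad\tfrac1m\sum_ke^{q_k^2/4}\le2.\tag{6}$$
Here $\mathbf A_R$ consists of the rows in $R$. Sets of size at most $\theta_\chi m$ are called *sparse*.

*One step.* Let $\mathbf y^+=\mathbf y-\alpha(\omega+f)\mathbf b$, where $\omega=\mathbf b^T\mathbf y$ and $|\|\mathbf b\|^2/n-1|\le\chi$. For small $\chi$, expanding the square gives
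$$n(\|\mathbf y^+\|^2-\|\mathbf y\|^2)=-\kappa\omega^2+2\eta(\eta-1)\omega f+\eta^2f^2+O(\chi)(\omega^2+f^2)\le-c\omega^2+Cf^2.\tag{7}$$

*Counting.* For adapted events with conditional probabilities $\pi_t$, and $\ell\ge a$, the Chernoff bound gives
$$\mathbb P\Big(\text{at least }\ell\text{ events occur and }\sum_t\pi_t\le a\Big)\le(ea/\ell)^\ell.\tag{8}$$

Call a distribution $p_k\propto w_k$ *admissible* if $0\le w_k\le\sup w$ for all $k$, and $|w_k-1|\le\mu_0$ whenever $q_k>\mu_0^{1/4}$. For small $\mu_0$, the distributions of Algorithm 1 are admissible, and w.h.p. every admissible distribution satisfies $p_k\le C/m$.

**Lemma A.1.** *Given $\chi>0$, take $\delta$ large, $r$ small, and then $\mu_0$ small. W.h.p. the following hold for every level $\mu=\gamma_1^i\mu_0$, every $\|\mathbf h\|\le r$ and every admissible $p$, with $s=\mu\sqrt{\mu_0}$:*
$$\|\tfrac12\partial g_1(\mathbf z,\mu)-\mathbf h\|\le\chi(\|\mathbf h\|+s),\tag{9}$$
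$$n\,\mathbb E_p\big[\|\mathbf h^+\|^2-\|\mathbf h\|^2\big]\le-(\kappa-\chi)\|\mathbf h\|^2+\eta^2\sum_kp_ke_k^2+\chi s^2.\tag{10}$$
*Also $\sum p_ke_k^2\le Cs^2$. For the distribution of Algorithm 1, $\eta^2\sum p_ke_k^2\le(\kappa\beta_c/4+\chi)s^2$.*

*Proof.* It suffices to obtain errors $O(\chi)$. For fixed $a>0$, w.h.p.
$$\frac1m\sum_k\min(1,a^2/q_k^2)\le2a,$$
and the left side increases with $a$. Taking $a=\mu_0$ and using (4) gives $\|\mathbf e\|^2\le Cms^2$ at all levels. Taking $a=\chi\mu_0$ proves the last claim for $\mu\le\chi\mu_0$. For the finitely many other levels, that claim follows from the law of large numbers, since $q_k/\mu$ has density at most $\mu\sqrt{2/\pi}$.

The indices with $q_k\le\sqrt r$ or $|u_k|>\sqrt r/2$ number at most $(\sqrt r+8r)m$, so they form a sparse set. Use (4) and (6) on this set, and (5) off it. This gives $\|\mathbf d\|\le C\chi\sqrt m\|\mathbf h\|$.

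The set $\{q_k\le\mu_0^{1/4}\}$ is also sparse, and off it $|e_k|\le C\mu_0^{1/4}s$. Splitting sums along this set and using (6), we obtain
$$\|\mathbf A^T\mathbf e\|\le C\chi ms,\qquad\Big|\sum p_ku_ke_k\Big|\le C\chi\|\mathbf h\|s,\qquad\sum p_ku_k^2=(1+O(\chi))\|\mathbf h\|^2.$$
Now (9) follows from (1), and (10) follows from (7) with $\omega=u_k$ and $f=e_k+d_k$. □

**Lemma A.2.** *In Lemma A.1, let $\chi$ be small and $\|\mathbf h_0\|\le r/2$. The probability that the error exceeds $r$ by time $t$ is at most $(1+Ct)e^{-c_rn}$, where $c_r>0$ does not depend on $\mu_0$ or $\delta$.*

*Proof.* Let $\Delta=n(\|\mathbf h^+\|^2-\|\mathbf h\|^2)$. By (4) and (7), $\Delta\le Cq_k^2$ and $|\Delta|\le C(u_k^2+e_k^2)$. The indices with $\Delta<-1$ have $|u_k|\ge c$ and form a sparse set. Replacing $\Delta$ by $\max(\Delta,-1)$ therefore raises its mean by at most $C(\chi^2\|\mathbf h\|^2+s^2)$.

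For $r/2\le\|\mathbf h\|\le r$, the new mean is at most $-\kappa r^2/8$ by (10). The last bound in (6) then gives $\mathbb Ee^{a\Delta}\le1$ for some small $a=a(r)>0$. For $\|\mathbf h\|<r/2$ it gives $\mathbb Ee^{a\Delta}\le C$. Hence $e^{an\|\mathbf h_t\|^2}$, stopped at the exit, has mean at most $(1+Ct)e^{anr^2/4}$. Markov's inequality concludes the proof. □

**Proof of Theorem 3.1.** We use a stopped supermartingale, as in [5, 6]. Put $s_t=\mu_t\sqrt{\mu_0}$ and $Y_t=\|\mathbf h_t\|^2+s_{t-1}^2$ for $t\ge1$. Suppose $\|\mathbf h_t\|\le r$.

If the test failed at $\mathbf z_t$, then $s_t=s_{t-1}$, and (9) gives $\|\mathbf h_t\|^2\ge(\beta/4-C\chi)s_t^2$. Since $\beta>\beta_c$, the right side of (10) is at most $-cY_t$ for small $\chi$.

If the test passed, then (10) gives
$$\mathbb E[Y_{t+1}\mid\text{past}]\le(1-c/n)\|\mathbf h_t\|^2+(\gamma_1^2+C/n)s_{t-1}^2.$$

In both cases $\mathbb E[Y_{t+1}\mid\text{past}]\le(1-c/n)Y_t$. Thus $(1-c/n)^{1-t}Y_t$, stopped when it first exceeds $r^2$, is a nonnegative supermartingale. It exceeds $r^2$ with probability at most $(r_0^2+2\mu_0^3)/r^2$, which is below $\varepsilon$ for small $r_0$ and $\mu_*$. Decreasing $c$ gives the theorem. □

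## B. PROOF OF THEOREM 3.2(b)

Write $\mu=\mu_0$, $I=I(\beta)$ and $b=\beta/(4\eta^2)$. Until the test first passes, Algorithm 1 agrees with the *frozen* process, in which $\mu$ never changes and the indices are i.i.d. given the data. Appendices B and C study this process.

Let $N=\lceil Tn\rceil$ and $\ell_t=e^{-\kappa(N-t)/n}$. Call step $t$ *faint* if $q_{k_t}\le K\mu$, and put
$$S=\sum_{t<N,\ t\text{ faint}}\ell_t\,\rho(q_{k_t}/\mu)^2.$$
Let $\Lambda_{K,T}$ be the integral in (3) restricted to $y\le K$ and $\tau\le T$. As in the proof of Cramér's theorem [17], tilt the law of the indices by $d\mathbb Q/d\mathbb P=e^{-\lambda S}/\mathbb Ee^{-\lambda S}$. They remain independent under $\mathbb Q$. W.h.p. over the data,
$$\log\mathbb Ee^{-\lambda S}=-n\mu\big(\Lambda_{K,T}(\lambda)+o(1)\big),\qquad\mathbb E_{\mathbb Q}S=n\mu\big(\Lambda'_{K,T}(\lambda)+o(1)\big),\tag{11}$$
where $o(1)$ refers to $n\to\infty$ followed by $\mu\to0$.

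Indeed, if $|\phi(y)|\le C\min(1,y^{-2})$, the law of large numbers gives $\sum_kp_k\phi(q_k/\mu)=\mu(\int\phi\,d\nu+o(1))$. Apply this to each factor of $\mathbb Ee^{-\lambda S}$ and each term of $\mathbb E_{\mathbb Q}S$. These depend on $t/n$ in a Lipschitz way, so the resulting Riemann sums converge. By dominated convergence, (11) also holds with $\Lambda$ in place of $\Lambda_{K,T}$ when $K=\infty$ and $T=T(\mu)\to\infty$.

Take $K=\infty$ and $T=(8/\kappa)\log(1/\mu)$. Choosing $\lambda$ slightly above the maximizer in (3), we can find $b_0$ with
$$\Lambda'(\lambda)<b_0<b,\qquad\Lambda(\lambda)-\lambda\Lambda'(\lambda)<I+\varepsilon/4.$$
This is also possible when $\beta\ge\beta_c$, where the maximizer is $0$.

Start from any $\|\mathbf h_0\|\le r$. Call a run of $N$ steps *successful* if it leaves the ball of radius $r$ or ends with $\|\mathbf h_N\|^2\le\eta^2b_0\mu^3$. In the second case the test passes, by (9).

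The distributions under $\mathbb Q$ are admissible, since $\rho(q_k/\mu)^2\le C\mu^{3/2}$ for $q_k>\mu^{1/4}$. Iterating (10) gives
$$\mathbb E_{\mathbb Q}\big[\|\mathbf h_N\|^2;\text{ no exit}\big]\le\mu^4+\frac{\eta^2\mu^2}n\mathbb E_{\mathbb Q}S+C\chi\mu^3.$$
By (11) and Markov's inequality, the $\mathbb Q$-probability of success is bounded away from zero when $\chi$ and $\mu$ are small. Also $\operatorname{Var}_{\mathbb Q}S\le CN$, so $S=\mathbb E_{\mathbb Q}S+o(n)$ with $\mathbb Q$-probability tending to one. Changing measure back gives
$$\mathbb P(\text{success})\ge e^{-n\mu(I+\varepsilon/3)}.$$

This bound is uniform in the starting point. Hence a success occurs within $e^{n\mu(I+\varepsilon/2)}$ steps with probability tending to one. For $r_0\le r/2$ and small $\mu$, Lemma A.2 excludes an exit during that time. So the test passes, and at its first passage $\|\mathbf h\|\le C\mu^{3/2}$ by (9).

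The next level has parameters $(\gamma_1\mu,\beta/\gamma_1)$, and its exponent is no larger. Repeat the argument over the bounded number of levels needed to reach $\beta\gamma_1^{-i}>\beta_c$. This takes at most $\frac12e^{n\mu_0(I+\varepsilon)}$ steps in total. Theorem 3.1, applied from that time, proves (b). □

## C. PROOF OF THEOREM 3.2(a)

Now $K$ and $T$ are finite and fixed. Write $u_t$ and $F_t$ for the values used at step $t$. Call a step *plain* if
$$|F_t-u_t|\le\theta(|F_t|+\mu^{3/2}).$$

**Lemma C.1.** *(Persistence of noise): Fix $T,K,M,\sigma>0$. Take $\theta$ sufficiently small, then $\delta$ large and $\mu$ small. W.h.p. the data have the following property. For every $\mathbf h_0$, except with probability $e^{-Mn\mu}$ over $k_0,\dots,k_{N-1}$, either more than $\theta n$ steps are not plain, or there is a set $\mathcal F$ of steps, omitting at most $\theta n$ steps and at most $\sigma n\mu$ faint steps, such that*
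$$\frac1n\sum_{t\in\mathcal F}F_t^2\le C_T\big(\|\mathbf h_N\|^2+\mu^3\big),\tag{12}$$
$$\frac{\eta^2}n\sum_{t\in\mathcal F,\ t\text{ faint}}\ell_tF_t^2\le\|\mathbf h_N\|^2+\sigma\big(\|\mathbf h_N\|^2+\mu^3\big).\tag{13}$$
*Here $C_T$ depends only on $T$ and the fixed parameters of the algorithm.*

*Proof.* Draw $J$ independent index sequences of length $N$, called *copies*. We construct an unlikely event $\mathcal B$, not depending on $\mathbf h_0$, outside which every $\mathbf h_0$ satisfies the conclusion in at least one copy. We first choose an accuracy $\sigma'$ in terms of $T$ and $\sigma$, then $J$, then $\theta$, and finally $\delta$ and $\mu$.

*Step 1: repeated indices.* Condition on $\mathbf G=\mathbf A\mathbf x$, which determines the law of the indices. We may assume that $p_k\le C/m$, that at most $K\mu m$ indices have $q_k\le K\mu$, and that the last bound in (6) holds.

A step is *fresh* if its index occurs only once among the $JN$ draws, and *repeated* otherwise. There are at most twice as many repeated steps as draws that coincide with an earlier draw. We apply (8) three times.

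- Each draw coincides with an earlier one with conditional probability at most $CJT/\delta$. For large $\delta$, at most $\theta n$ steps are repeated, except with probability $e^{-\theta n/2}$.
- There is $L'=L'(J,K,M,T)$ such that at most $L'n\mu\le\theta n$ steps are faint, except with probability $e^{-(JM+1)n\mu}$.
- While the preceding count holds, a draw coincides with an earlier faint draw with conditional probability at most $CL'\mu/\delta$. For large $\delta$, at most $\sigma n\mu$ faint steps are repeated, except with a further probability $e^{-(JM+1)n\mu}$.

In addition, the matrix of fresh rows of each copy has norm at most $C_T\sqrt n$, except with probability $2Je^{-n}$. For its component along $\mathbf x$, this follows from the exponential moment in (6). The remaining component is a Gaussian matrix.

Put all these exceptions into $\mathcal B$. In each copy, let $\mathcal F$ be the set of fresh steps.

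*Step 2: a linear recursion with nearly low-dimensional input.* Let $V$ be spanned by $\mathbf x$ and all repeated rows, so that $\dim V\le\theta n+1$. At a fresh step write $\mathbf a_{k_t}=\mathbf v_t+\mathbf b_t$, with $\mathbf v_t\in V$ and $\mathbf b_t\in V^\perp$. Condition on the indices, the repeated rows and all the $\mathbf v_t$. The $\mathbf b_t$ are then independent standard Gaussian vectors in $V^\perp$, also across copies.

Fix one copy, and let $\mathbf y_t$ be the projection of $\mathbf h_t$ on $V^\perp$. It does not change at repeated steps. At fresh steps,
$$\mathbf y_{t+1}=\mathbf y_t-\alpha(\omega_t+f_t)\mathbf b_t,\qquad\omega_t=\mathbf b_t^T\mathbf y_t,\tag{14}$$
where $f_t=F_t-\omega_t=(F_t-u_t)+\mathbf v_t^T\mathbf h_t$. Expanding $\mathbf h_t$ gives
$$f_t=(F_t-u_t)+\mathbf v_t^T\mathbf h_0-\alpha\!\!\sum_{i<t,\ i\notin\mathcal F}\!\!F_i\,\mathbf v_t^T\mathbf a_{k_i}-(\boldsymbol\Gamma\mathbf F)_t.\tag{15}$$
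Here $\mathbf F=(F_t)_{t\in\mathcal F}$, and $\Gamma_{ti}=\alpha\,\mathbf v_t^T\mathbf v_i\,\mathbf 1\{i<t\}$ for $t,i\in\mathcal F$.

Regard the terms of (15) as vectors indexed by $\mathcal F$. Whatever $\mathbf h_0$ and the $F_i$ are, the second and third terms lie in a subspace of dimension at most $2\theta n+1$ determined by the conditioning.

The matrix $(\alpha\,\mathbf v_t^T\mathbf v_i)$ has norm at most $C_T$ and rank at most $\dim V$. Its triangular part $\boldsymbol\Gamma$ therefore has squared Frobenius norm at most $C_T\theta n$. Splitting its singular values at $\theta^{1/4}$ writes $\boldsymbol\Gamma$ as a matrix of rank at most $C_T\sqrt\theta\,n$ plus a matrix of norm at most $\theta^{1/4}$.

For each $R\subset\mathcal F$ with $|R|\le\theta n$, let $\mathcal L_R$ be spanned by the preceding subspace, the range of the low-rank part, and the coordinate vectors in $R$. It is determined by the conditioning and has dimension at most $C_T\sqrt\theta\,n$. If at most $\theta n$ steps are not plain, take for $R$ those among them that are fresh. Then (15) gives
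$$\operatorname{dist}(\mathbf f,\mathcal L_R)\le C_T\theta^{1/4}\big(\|\mathbf F\|+\sqrt{n\mu^3}\big).\tag{16}$$

*Step 3: one fixed input.* View (14) as a linear system with arbitrary input $\xi=(\mathbf y_0,\mathbf f)$, normed by $\|\xi\|^2=\|\mathbf y_0\|^2+\|\mathbf f\|^2/n$.

Call a copy *regular* if all its $\mathbf b_t$ satisfy $|\|\mathbf b_t\|^2/n-1|\le\chi'$, where $\chi'$ is a small multiple of $\sigma'$. For $\theta\ll\chi'$, the probability that some copy is irregular is exponentially small in $n$. Add this event to $\mathcal B$. In a regular copy, summing (7) gives, for all $\xi$,
$$\max_t\|\mathbf y_t\|^2+\frac1n\sum_{t\in\mathcal F}\omega_t^2\le C\|\xi\|^2.\tag{17}$$

Define
$$D(\xi)=\ell_0\|\mathbf y_0\|^2+\frac{\eta^2}n\sum_{t\in\mathcal F}\ell_tf_t^2,\qquad E(\xi)=\Big|\|\mathbf y_N\|^2-D(\xi)\Big|+\frac1n\sum_{t\in\mathcal F,\ t\text{ faint}}\omega_t^2.$$
We claim that there is $c_2=c_2(T,\sigma')>0$ such that, for all small $\theta$ and every fixed unit $\xi$,
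$$\mathbb P\big(\text{the copy is regular and }E(\xi)>\sigma'\big)\le e^{-c_2n}.\tag{18}$$

For fixed $\xi$ we have $\omega_t=\|\mathbf y_t\|Z_t$, where each $Z_t$ is standard normal and independent of the past. By (7), a fresh step satisfies
$$\|\mathbf y_{t+1}\|^2=\Big(1-\frac\kappa n\Big)\|\mathbf y_t\|^2+\frac1n\Big[\eta^2f_t^2-\kappa\|\mathbf y_t\|^2(Z_t^2-1)+2\eta(\eta-1)\|\mathbf y_t\|f_tZ_t+O(\chi')(\omega_t^2+f_t^2)\Big].$$
Unroll this recursion. Its weights are deterministic and equal $\ell_t(1+O(\theta)+o(1))$, because at most $\theta n$ steps are skipped. The last term contributes $O(\chi')$ by (17).

Stop the two martingale sums after the first irregular row, so that $\|\mathbf y_t\|\le C$ in every term. The first sum has at most $N$ uniformly subexponential increments. The second is subgaussian with variance proxy $C\|\mathbf f\|^2\le Cn$. Each exceeds $\sigma'n/4$ in absolute value with probability exponentially small in $n$.

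Finally, the sum over faint steps in $E$ is at most $C/n$ times a chi-square variable with at most $\theta n$ degrees of freedom. This proves (18).

*Step 4: all inputs in one copy.* We use nets, as in proofs of the restricted isometry property [18]. Take a $\sigma'$-net $\mathcal N$ of the unit sphere of $V^\perp$, with $|\mathcal N|\le(3/\sigma')^n$. For each $\bar{\mathbf y}\in\mathcal N$, each copy and each $R$, take a $\sigma'$-net of the unit sphere of $\mathbb R\bar{\mathbf y}\times\mathcal L_R$. For small $\theta$, these nets contain at most $e^{c_2n/2}$ points in total for a given $\bar{\mathbf y}$ and a given copy.

Fix $\bar{\mathbf y}$. By (18) and independence, the probability that every copy is regular and has such a net point with $E>\sigma'$ is at most $e^{-Jc_2n/2}$. Choose $J$ so that the union of these events over $\mathcal N$ has probability at most $e^{-n}$. Add this union to $\mathcal B$.

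Work outside $\mathcal B$, and let $\mathbf h_0$ be arbitrary. Its projection $\mathbf y_0$ is the same in all copies. Choose $\bar{\mathbf y}\in\mathcal N$ with $\big\|\mathbf y_0-\|\mathbf y_0\|\bar{\mathbf y}\big\|\le\sigma'\|\mathbf y_0\|$. Then choose a copy in which all net points associated with $\bar{\mathbf y}$ have $E\le\sigma'$.

Suppose at most $\theta n$ steps of this copy are not plain, and let $\xi$ be its actual input. By (17), $\|\mathbf F\|\le C\sqrt n\|\xi\|$. By (16), for small $\theta$, the input $\xi$ lies within $C\sigma'(\|\xi\|+\mu^{3/2})$ of a multiple of a net point. The quadratic forms in $E$ are bounded by (17), so
$$E(\xi)\le C_T\sigma'(\|\xi\|^2+\mu^3).$$
Since $D(\xi)\ge\|\xi\|^2/C_T$ and $\|\mathbf y_N\|\le\|\mathbf h_N\|$, a small $\sigma'$ gives $\|\xi\|^2\le C_T(\|\mathbf h_N\|^2+\mu^3)$. This proves (12).

By $F_t=f_t+\omega_t$ and Cauchy–Schwarz, the left side of (13) is at most
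$$D(\xi)+C\|\xi\|\sqrt{E(\xi)}+CE(\xi)\le\|\mathbf h_N\|^2+C_T\sqrt{\sigma'}\,(\|\mathbf h_N\|^2+\mu^3).$$
This proves (13).

*Step 5: return to a single copy.* Let $P(\mathbf h_0)$ be the failure probability of one copy, given $\mathbf A$. The copies are independent given $\mathbf A$, so Step 4 implies
$$\sup_{\mathbf h_0}P(\mathbf h_0)^J\le\mathbb P(\mathcal B\mid\mathbf A).$$
Apart from the two faint-step events in Step 1, every part of $\mathcal B$ has probability exponentially small in $n$ at a rate independent of $\mu$. For small $\mu$, therefore, $\mathbb P(\mathcal B\mid\mathbf G)\le3e^{-(JM+1)n\mu}$. By Markov's inequality, $\mathbb P(\mathcal B\mid\mathbf A)\le e^{-JMn\mu}$ w.h.p. The lemma follows. □

**Proof of Theorem 3.2(a).** Choose $\lambda$, numbers $b<b_1<b_2$, and $K,T$ such that
$$\Lambda_{K,T}(\lambda)-\lambda b_2>I-\varepsilon/3.$$
Put $M=I+1$. The remaining constants are chosen in the order $L,\sigma,\zeta,H,\theta,\chi,r,\delta_0,\mu_*$, and $r_0=r/2$.

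By Lemma A.2, the frozen process stays in $\|\mathbf h\|\le r$ for $e^{n\mu I}$ steps with probability tending to one. All events below are restricted to trajectories in this ball. By (9), the test fails whenever
$$\|\mathbf h_t\|^2>\eta^2b_1\mu^3.\tag{19}$$
Since $\eta^2b_1>\beta/4$, it suffices to prove (19) for all $t\le e^{n\mu(I-\varepsilon)}$.

*One window.* Start from any point of the ball and run $N$ steps. Call time $t$ *high* if $\|\mathbf h_t\|^2\ge H\mu^3$. Each of the following statements fails with probability at most $e^{-Mn\mu}$.

(i) *At most $Ln\mu$ steps are faint.* This follows from (8) for large $L$.

(ii) *At most $\theta n$ steps are not plain.* By (4) and (5), for small $\mu$, a step is plain whenever $q_{k_t}>\sqrt r$ and $|u_t|\le\sqrt r/2$. Other steps have conditional probability at most $C\sqrt r$. For small $r$, (8) bounds the failure probability by $e^{-\theta n}$.

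(iii) *If at least $\zeta n$ times are high, then at least $c_1\zeta n/2$ steps have $F_t^2\ge H\mu^3/4$.* Here $c_1=\theta_{1/10}/2$, with the notation of (6). At a high time with $H$ large, the proof of Lemma A.1 gives
$$\|\mathbf e+\mathbf d\|\le0.1\sqrt m\|\mathbf h\|,\qquad\|\mathbf A\mathbf h\|\ge0.9\sqrt m\|\mathbf h\|.$$
If at most $2c_1m$ indices had $|F_k|\ge\|\mathbf h\|/2$, then (6) would give $\|\mathbf A\mathbf h\|\le(0.1+0.5+0.1)\sqrt m\|\mathbf h\|$, a contradiction. Since $w(q_k/\mu)=1$ for all but $O(\mu m)$ indices, the event $|F_t|\ge\|\mathbf h_t\|/2$ has conditional probability at least $c_1$. A Chernoff bound along the first $\lceil\zeta n\rceil$ high times gives failure probability at most $e^{-c\zeta n}$.

(iv) *If fewer than $\zeta n$ times are high, then at most $\sigma n\mu$ faint steps have $|u_t|>\sigma\mu$.* At a high time, such a step has conditional probability at most $CK\mu$. At other times, (6) applied to the sparse set $\{q_k\le K\mu\}$ bounds this probability by $C\chi^2H\mu/\sigma^2$. The conditional probabilities therefore sum to at most
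$$Cn\mu\big(K\zeta+T\chi^2H/\sigma^2\big).$$
Taking $\zeta$, and later $\chi$, small enough proves the claim by (8).

Suppose (i)–(iv) and the conclusion of Lemma C.1 hold, but (19) fails at time $N$. Take $\theta\le c_1\zeta/4$. If at least $\zeta n$ times were high, then (iii) and (12) would give
$$c_1\zeta H/16\le C_T(\eta^2b_1+1),$$
which is false for large $H$. Hence the bound in (iv) applies.

At a faint step with $|u_t|\le\sigma\mu$, (4) gives $F_t^2\ge\mu^2\big(\rho(q_{k_t}/\mu)^2-C\sigma\big)$. Combining this with (i), (iv), (13) and the boundedness of $\rho$, we obtain
$$S\le n\mu\big(b_1+C(L+1)\sigma\big)\le n\mu b_2$$
for small $\sigma$. By (11),
$$\mathbb P(S\le n\mu b_2)\le e^{\lambda n\mu b_2}\,\mathbb Ee^{-\lambda S}\le e^{-n\mu(I-\varepsilon/2)}.$$

By the Markov property, (19) thus fails at any given $t\ge N$ with probability at most $e^{-n\mu(I-\varepsilon/2)}+5e^{-Mn\mu}$. The union bound over $t\le e^{n\mu(I-\varepsilon)}$ tends to zero.

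*The first $N$ steps.* We have $\|\mathbf h_{t+1}\|^2\ge(1-X_t)\|\mathbf h_t\|^2$, where $X_t=2\alpha|u_tF_t|/\|\mathbf h_t\|^2$. Stop when $\|\mathbf h_t\|$ leaves $[\mu^{3/2},r]$. Before that time, $\mathbb E[X_t\mid\text{past}]\le C/n$.

For large $n$, the inequality $X_t>1/2$ forces $u_t^2\ge cn\|\mathbf h_t\|^2$, by (4). The indices with this property form a sparse set, so by (6) there are at most $C\chi^2m/n$ of them. Except with probability $CT\chi^2+\varepsilon/4$, all $X_t$ are therefore at most $1/2$, and their sum is at most $CT/\varepsilon$. On this event,
$$\|\mathbf h_t\|^2\ge e^{-2CT/\varepsilon}\|\mathbf h_0\|^2\ge e^{-2CT/\varepsilon}\mu^2.$$
For small $\mu$, this exceeds both $\mu^3$ and $\eta^2b_1\mu^3$. So the lower stopping boundary is not reached, and (19) holds for all $t\le N$. This completes the proof. □

## D. REFERENCES

[1] S. Pinilla, J. Bacca, J.-Y. Tourneret, and H. Arguello, "A smoothing stochastic phase retrieval algorithm for solving random quadratic systems," in *Proc. IEEE Statistical Signal Processing Workshop*, 2018.

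[2] Y. Shechtman, Y. C. Eldar, O. Cohen, H. N. Chapman, J. Miao, and M. Segev, "Phase retrieval with application to optical imaging," *IEEE Signal Processing Magazine*, vol. 32, 2015.

[3] H. Zhang, Y. Zhou, Y. Liang, and Y. Chi, "A nonconvex approach for phase retrieval: Reshaped Wirtinger flow and incremental algorithms," *Journal of Machine Learning Research*, vol. 18, 2017.

[4] G. Wang, G. B. Giannakis, and J. Chen, "Solving large-scale systems of random quadratic equations via stochastic truncated amplitude flow," in *Proc. EUSIPCO*, 2017.

[5] Y. S. Tan and R. Vershynin, "Phase retrieval via randomized Kaczmarz: Theoretical guarantees," *Information and Inference*, vol. 8, 2019.

[6] H. Jeong and C. S. Güntürk, "Convergence of the randomized Kaczmarz method for phase retrieval," arXiv:1706.10291, 2017.

[7] S. Pinilla, J. Bacca, and H. Arguello, "Phase retrieval algorithm via nonconvex minimization using a smoothing function," *IEEE Trans. Signal Processing*, vol. 66, 2018.

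[8] C. Zhang and X. Chen, "Smoothing projected gradient method and its application to stochastic linear complementarity problems," *SIAM Journal on Optimization*, vol. 20, 2009.

[9] B. Gao, X. Sun, Y. Wang, and Z. Xu, "Perturbed amplitude flow for phase retrieval," *IEEE Trans. Signal Processing*, vol. 68, 2020.

[10] Q. Luo and H. Wang, "Phase retrieval via smooth amplitude flow," arXiv:1909.10685, 2019.

[11] D. Needell, "Randomized Kaczmarz solver for noisy linear systems," *BIT Numerical Mathematics*, vol. 50, 2010.

[12] C. Paquette, K. Lee, F. Pedregosa, and E. Paquette, "SGD in the large: Average-case analysis, asymptotics, and stepsize criticality," in *Proc. Conf. Learning Theory*, 2021.

[13] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, and L. Zdeborová, "Rigorous dynamical mean-field theory for stochastic gradient descent methods," *SIAM Journal on Mathematics of Data Science*, vol. 6, 2024.

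[14] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations," in *Proc. Int. Conf. Machine Learning*, 2025.

[15] Y. M. Lu and G. Li, "Phase transitions of spectral initialization for high-dimensional non-convex estimation," *Information and Inference*, vol. 9, 2020.

[16] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012, Corollary 5.35.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[18] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, vol. 28, 2008.
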